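# The Complexity of Ideal Bases for Discrete Exponential Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to find or verify the equations that characterize factorization. Fix any non-chordal graph, and let the numbers of states and the zeros of the potentials be the input. Deciding whether a list of binomials characterizes the limits of factorizing distributions is then coNP-complete. Unless P = NP, no algorithm finds such a list, or a Markov basis, in output-polynomial time. For general exponential models, recognizing a Markov basis is coNP-hard and lies in $\Pi_2^p$, and deciding whether there is one of degree at most a given number is $\Pi_2^p$-complete. Deciding whether quadrics suffice is coNP-hard, and is PSPACE-complete when the sufficient statistics are given by a circuit.

## 1 Introduction

This paper is about the cost of the Factorization Theorem of Geiger, Meek, and Sturmfels (2002). That theorem removes the positivity assumption from the Hammersley-Clifford Theorem, at the price of replacing independence statements by a basis of a toric ideal. Its authors pointed out that a small basis gives an efficient test, and that a shorter list of equations may do as well. They asked for an explicit basis for every graph. Such a basis, called a Markov basis, also supplies the moves for exact conditional tests (Diaconis and Sturmfels, 1998).

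We show that even a small basis is hard to find and hard to recognize, and that for graphical models the dividing line is chordality. Take any non-chordal graph, such as the four-cycle, with arbitrary numbers of states, and restrict its model to a support that the potentials can produce. It is NP-hard to distinguish two situations. In the first, a short given list of binomials of degree at most 27 is an ideal basis. In the second, the model cannot be characterized without an equation whose degree is proportional to the number of cells. For general exponential models we obtain the exact complexity of bounding the degree of a basis. We also show that the property of being generated by quadrics is coNP-hard. The exact complexity of recognizing a basis of a non-normal model remains open, between coNP and $\Pi_2^p$.

Earlier work has gone in two directions. One gives bases, degree bounds or connectivity results for special graphs (Dobra, 2003; Develin and Sullivant, 2003; Kahle, Rauh, and Sullivant, 2014; Draisma and Oosterhof, 2018). The other gives negative results, and is the closest to ours. De Loera and Onn (2006) proved that Markov bases of three-way tables contain arbitrarily complicated moves. Cifuentes and Onn (2019) proved NP-hardness results for normal forms, Gröbner bases and Graver bases. These results do not exclude an algorithm that is fast whenever the model has a small Markov basis. Our results do, unless P = NP. They parallel the hardness of recognizing Hilbert bases (Pap, 2011) and of listing the vertices of a polyhedron (Khachiyan et al., 2008).

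Section 2 states the problems and Section 3 proves upper bounds. Section 4 treats undirected graphical models. Section 5 treats the degree of a basis for general models, and Section 6 describes what is left open.

## 2 Technical Background

A *model* is a non-negative integer $d\times m$ matrix $A$ with nonzero columns $a_1,\dots,a_m$. The column indices are *cells*, and a *table* is a vector $w\in\mathbf N^m$. The *fiber* of $b$ is the set of tables with $Aw=b$.

A *binomial of $A$* is a polynomial $p^w-p^{w'}$ with $Aw=Aw'$, and $w,w'$ are its *sides*. These binomials generate the toric ideal $I_A$. Their common zeros in $\mathbf R^m_{\ge0}$ form $X_A^{\ge0}$.

The model is *homogeneous* if the all-ones vector is in the row space of $A$. The distributions in $X_A^{\ge0}$ are then the limits of those that factor according to $A$ (Geiger, Meek, and Sturmfels, 2002, 2006). The model is *normal* if, for every $w\in\mathbf Z^m$, the system $Ay=Aw$, $y\ge0$ has an integer solution whenever it has a real one.

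A list $B$ of binomials of $A$ is an *ideal basis* if it generates $I_A$. It is a *defining set* if its zero set in $\mathbf R^m_{\ge0}$ is $X_A^{\ge0}$. Every ideal basis is a defining set.

**Example 1** *Let $A$ have columns $(1,i)$ for $i=0,1,2,3$. The binomials $p_0p_2-p_1^2$, $p_1p_3-p_2^2$ and $p_0^2p_3-p_1^3$ form a defining set. They are not an ideal basis, since they do not generate $p_0p_3-p_1p_2$.*

We consider three problems for homogeneous models. All integers are written in binary.

- DEFINING: given $A$ and $B$, is $B$ a defining set?
- BASIS: given $A$ and $B$, is $B$ an ideal basis?
- DEGREE: given $A$ and $k$, is $I_A$ generated in degree at most $k$?

The class $\Pi_2^p$ consists of the properties of the form $\forall x\,\exists y\,R$, where $x,y$ have polynomial length and $R$ is decidable in polynomial time. When we restrict a problem to normal models, normality is promised rather than checked.

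For a graph $G$ whose vertices are discrete variables, the matrix $A(G)$ computes the clique marginals. A set $F$ of cells is *nice* if it contains every cell whose projection to each clique agrees with that of some cell of $F$. The nice sets are the supports of products of clique potentials. We write $A(G,F)$ for the submatrix with columns in $F$. If one table in a fiber of $A(G)$ is supported in a nice set $F$, then all are. Hence the members of an ideal basis of $I_{A(G)}$ that involve only cells of $F$ form an ideal basis of $I_{A(G,F)}$.

Write $z'\sqsubseteq z$ if each $z'_i$ lies between $0$ and $z_i$. A nonzero vector $z$ of a lattice is *primitive* if the only lattice vectors $z'\sqsubseteq z$ are $0$ and $z$. Every lattice vector $z$ is a sum of primitive vectors $z'\sqsubseteq z$.

We use three published facts, in which $\Delta$ bounds the absolute values of the matrix entries.

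**(F1)** A *move* by $p^w-p^{w'}$ replaces a table $y+w$ by $y+w'$, or conversely, where $y\ge0$. A list is an ideal basis if and only if its moves connect every fiber (Diaconis and Sturmfels, 1998).

**(F2)** A primitive vector in the kernel of an integer matrix with $d$ rows has $1$-norm at most $(2d\Delta+1)^d$ (Eisenbrand, Hunkenschröder, and Klein, 2018).

**(F3)** A nonempty fiber contains a table with at most $2d\log_2(4d\Delta)$ nonzero entries (Eisenbrand and Shmonin, 2006).

## 3 Lists that Characterize a Model

The direct approach to BASIS tests ideal membership, which is PSPACE-complete for homogeneous ideals (Mayr, 1997). One can do better by treating all fibers at once.

For $b\ne0$, let $N_b$ be the graph whose vertices are the cells used by tables in the fiber of $b$. Two cells are adjacent if one such table uses both. Each table in the fiber thus belongs to one component of $N_b$. The next lemma is known (Briales et al., 1998; Charalambous, Katsabekis, and Thoma, 2007).

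**Lemma 1** *A list $B$ is an ideal basis if and only if, for every $b\ne0$, the members of $B$ whose sides lie in the fiber of $b$ link all the components of $N_b$.*

*Proof:* A move with $y\ne0$ joins two tables that share a cell, so it stays in one component. This proves necessity.

For sufficiency, use induction on $\|b\|_1$. Two tables that share a cell $i$ are connected, by induction applied to $b-a_i$. Two tables in one component are joined by a chain of such pairs. The components are linked by hypothesis. //

**Theorem 2** *BASIS and DEGREE are in $\Pi_2^p$. For normal models they are in coNP.*

*Proof:* By Lemma 1, $B$ fails to be a basis exactly when there are a set $S$ of cells and tables $w,w'$, with $Aw=Aw'=b\neq 0$, such that:

1. $w$ is supported in $S$ and $w'$ outside $S$;
2. no member of $B$ in the fiber of $b$ has one side in $S$ and the other outside $S$;
3. no table in the fiber uses both a cell in $S$ and a cell outside $S$.

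In this case $w-w'$ is primitive. Otherwise, exchanging a proper part of $w$ for the corresponding part of $w'$ would violate condition 3. By (F2), $w$ and $w'$ have polynomial length, and hence so does every table in their fiber.

Conditions 1 and 2 are checked in polynomial time, and condition 3 is universal. This puts BASIS in $\Pi_2^p$. For DEGREE, replace condition 2 by $\|w\|_1>k$.

For a normal model, condition 3 says that $Ay=b-a_i-a_j$ has no real solution $y\ge0$ for any $i\in S$ and $j\notin S$. This is checked by linear programming. //

The next proof uses the standard description of $X_A^{\ge0}$ by supports; see Rauh, Kahle, and Ay (2011).

**Theorem 3** *DEFINING is in coNP.*

*Proof:* Call $S$ *closed* if each member of $B$ has both sides or neither side supported in $S$. We claim that $B$ is not defining exactly when some closed $S$ has one of the following properties, each checkable in polynomial time.

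(a) Some $z\in\ker A$ is non-negative outside $S$ and not identically zero there.

(b) The vectors $w-w'$ of the members of $B$ supported in $S$ do not span $\ker A\cap\mathbf R^S$.

In case (a), take $z$ integral. The indicator of $S$ is a zero of $B$ but not of $p^{z^+}-p^{z^-}$. In case (b), choose $\theta\in\mathbf R^S$ orthogonal to those vectors but not to $\ker A\cap\mathbf R^S$. The point equal to $e^\theta$ on $S$ and to zero elsewhere is a zero of $B$ outside $X_A^{\ge0}$.

Conversely, the support $S$ of a non-negative zero $x$ of $B$ is closed. If (a) fails, every binomial of $A$ has both sides or neither side in $S$. If (b) also fails, $\log x|_S$ is orthogonal to $\ker A\cap\mathbf R^S$. Then every binomial of $A$ vanishes at $x$. //

## 4 Undirected Graphical Models

We first build an auxiliary model whose extra generators correspond to the solutions of an NP-complete problem. We then realize this model on a nice support, preserving every fiber.

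Let $\Gamma=(V,E)$ be a simple graph and $\mathcal C$ a family of disjoint nonempty sets of edges, called *conflicts*. An edge is *marked* if it lies in a conflict. A cycle is *free* if it contains no entire conflict. The following lemma adapts the forbidden-pairs reduction of Gabow, Maheshwari, and Osterweil (1976).

**Lemma 4** *Let $r\in\{2,9\}$. From a 3-CNF formula one can construct in polynomial time a triangle-free graph $\Gamma$, with $|E|\ge\max(|V|,300)$, and conflicts of size $r$, such that:*

*(a) there is a free cycle if and only if the formula is satisfiable;*

*(b) every free cycle has length $|E|/3$;*

*(c) endpoints of different marked edges are at distance at least four.*

*Proof:* Assume there are $n\ge3$ clauses. Take junctions $o_1,\dots,o_n=o_0$. For each of the three literals of clause $i$, join $o_{i-1}$ to $o_i$ by a new path of length $100n$.

Two paths *clash* if they belong to the same clause or carry complementary literals. For each clashing pair, form a conflict from $\lfloor r/2\rfloor$ edges of one path and $\lceil r/2\rceil$ edges of the other. A path needs at most $15n$ marked edges. We choose distinct ones among its edges numbered $5,10,\dots,75n$, which gives (c).

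A cycle consists either of two paths of one clause or of one path from every clause. It is free exactly when it selects one literal from every clause with no two complementary. This gives (a) and (b). //

The auxiliary model $M$ has cells $h_v$ for $v\in V$, cells $x_{e,v}$ for $v\in e\in E$, and cells $g_C$ for $C\in\mathcal C$. We use the same names for the indeterminates. The model is parametrized by

$$h_v=s_v,\qquad x_{e,v}=t_es_v,\qquad g_C=\prod_{e\in C}t_e .$$

It has three evident kinds of binomials:

$$h_ux_{e,v}-h_vx_{e,u}\qquad (e=uv),\tag{1}$$

$$\prod_{e\in C}x_{e,v(e)}-g_C\prod_{e\in C}h_{v(e)}\qquad (v(e)\in e\text{ for each }e\in C),\tag{2}$$

$$\prod_{i=1}^{\ell}x_{e_i,v_i}-\prod_{i=1}^{\ell}x_{e_i,v_{i-1}}\qquad (e_i=v_{i-1}v_i\text{ the edges of an oriented cycle}).\tag{3}$$

For an oriented cycle $Z$, let $S(Z)$ be the set of cells in the first monomial of (3).

**Lemma 5** *The binomials (1) and (2), together with the binomials (3) of the free cycles, form an ideal basis of $I_M$. The model $M$ is normal. If $Z$ is free, a table whose support is a proper subset of $S(Z)$ is alone in its fiber.*

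*Proof:* Consider a fiber, and let $b_e$ be the exponent of $t_e$. While a table has $w(g_C)<\min_{e\in C}b_e$, it contains some $x_{e,v}$ for every $e\in C$. A move (2) then increases $w(g_C)$. So it is enough to connect two tables $w,w'$ that agree on all the $g_C$.

For $e=uv$, put $f(u,v)=w(x_{e,v})-w'(x_{e,v})$. Comparing the exponents of $t_e$ and of $s_u$ gives

$$f(v,u)=-f(u,v),\qquad \sum_v f(u,v)=w(h_u)-w'(h_u).$$

If this sum is positive for some $u$, then $w$ contains $h_u$ and some $x_{e,v}$ with $f(u,v)>0$. A move (1) reduces $\|f\|_1$. Otherwise all the sums vanish, and $f$ is a circulation. If $f\ne0$, it is positive along some oriented cycle, and a move (3) reduces $\|f\|_1$. If $f=0$, then $w=w'$. Thus (1), (2) and (3) generate $I_M$.

Now suppose a cycle contains a conflict $C$. Apply (2) to the first monomial of (3). This produces $g_C$ and a factor $h_v$ at the head of each edge of $C$. Using (1), carry each such factor forward along the cycle to the tail of the next edge of $C$. Every edge crossed has $x_{e_i,v_i}$ replaced by $x_{e_i,v_{i-1}}$. Finally apply (2) in reverse, taking $v(e)$ to be the tail of $e$. The result is the second monomial of (3), so this binomial is redundant.

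For normality, take a non-negative real solution with integer right-hand side. Fractional multiples of the moves (2) raise each $g_C$ to the integer $\min_{e\in C}b_e$. Each remaining column has one entry 1 among the rows $s_v$ and at most one among the rows $t_e$. These columns form a totally unimodular matrix, so an integer solution exists.

For the last assertion, no side of (1), (2) or (3) is supported in a proper subset of $S(Z)$. //

The next lemma is the main construction. It concerns the no-three-way interaction model, whose statistics are the three two-way marginals of three variables. A set of triples is nice for this model if it contains every triple whose three coordinate pairs all occur in the set.

**Lemma 6** *Let $(\Gamma,\mathcal C)$ be as in Lemma 4 with $r=9$. One can construct in polynomial time a nice set $F$ of triples whose no-three-way model has the following kernel: the vectors of $\ker M$, with each coordinate $h_v$ written once, each $x_{e,v}$ three times, and each $g_C$ eighteen times.*

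*Proof:* We assign a triple of levels $(v^1,v^2,v^3)$ to each vertex $v$. A vertex on no marked edge is called *ordinary* and receives three levels of its own. Each conflict receives its own copy of $\mathbf Z_9$ as levels of each variable. Index its edges by $a\in\mathbf Z_9$, and give the endpoints of edge $a$ the triples

$$(a+1,\ a+3,\ a-4)\quad\text{and}\quad(a-1,\ a-3,\ a+4).$$

These two triples differ in every coordinate. By Lemma 4(c),

$$\text{distinct vertices that share a level are at distance at least four.}\tag{4}$$

For each edge $e=uv$, put the box $\{u^1,v^1\}\times\{u^2,v^2\}\times\{u^3,v^3\}$ into $F$. Denote $(v^1,v^2,v^3)$ by $h_v$. Denote by $x^i_{e,v}$ the cell obtained from $h_v$ by replacing $v^i$ with $u^i$. For each conflict, also put into $F$ the eighteen triples $(y_1,y_2,y_3)\in\mathbf Z_9^3$ with

$$(y_2-y_3,\ y_3-y_1,\ y_1-y_2)=\pm(1,3,-4).$$

We call these *$g$-cells*.

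*The pairs.* For $i<j$, call $(v^i,v^j)$ a *vertex pair* of $v$. For adjacent $u,v$, call $(u^i,v^j)$ an *edge pair* of $uv$. We claim that all these pairs are distinct.

If a pair contains a level of an ordinary vertex, that vertex is determined, and (4) determines the other vertex. Otherwise the pair lies in the box of a marked edge, by Lemma 4(c). The differences in such a box are:

| | $y_2-y_3$ | $y_3-y_1$ | $y_1-y_2$ |
|---|---|---|---|
| vertex pairs | $\pm7$ | $\pm5$ | $\pm2$ |
| edge pairs | $\pm1$ | $\pm3$ | $\pm4$ |

The four values in each column are distinct modulo 9. So a pair determines both signs and then $a$, which proves the claim. The table also shows that all pairs of a $g$-cell are edge pairs, and that each edge pair of a marked edge lies in exactly one $g$-cell.

*Niceness.* Take a triple whose three pairs occur in $F$. Suppose first that it contains no level of an ordinary vertex. Then it lies in one copy of $\mathbf Z_9^3$.

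Represent its three differences by the integers in the table. Their sum is even, divisible by 9, and at most 16 in absolute value, so it is zero. Their absolute values must therefore be one of

$$(7,5,2),\quad(7,3,4),\quad(1,5,4),\quad(1,3,2),\quad(1,3,4),$$

and in each case the signs are determined up to a common change. These five cases are exactly the cells $h$, $x^1$, $x^2$, $x^3$ and the $g$-cells.

Suppose next that the triple contains a level of an ordinary vertex $v$. Its other levels belong to vertices $u,u'$, each equal or adjacent to $v$. If two of $v,u,u'$ coincide, the triple lies in a box.

Otherwise $u,u'$ are at distance two, so one of them, say $u$, is ordinary. Since the remaining pair occurs in $F$, the vertex $u'$ shares a level with some $u''$ equal or adjacent to $u$. As $\Gamma$ has no triangles, $u''\ne u'$. But $u'$ and $u''$ are at distance at most three, contrary to (4). Hence $F$ is nice.

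*The kernel.* There is one equation for each pair. With $i,j\in\{1,2,3\}$, the equations are

$$z(h_v)+\sum_{e\ni v}z(x^i_{e,v})=0,\tag{5}$$

$$z(x^i_{e,v})+z(x^j_{e,u})+\gamma_{e,i,j}=0\qquad(e=uv,\ i\ne j).\tag{6}$$

Here $\gamma_{e,i,j}$ is zero if $e$ is unmarked. Otherwise it is the value of $z$ at the $g$-cell containing the edge pair in question.

For unmarked $e$, equations (6) force $z(x^i_{e,v})$ to be independent of $i$. A vertex meets at most one marked edge, so (5) forces the same for marked $e$. Then (6) shows that $z$ is constant on the six $g$-cells that meet a marked edge.

The $g$-cell $(y-3,y+1,y)$ meets the edges $y+4$ and $y+5$ of its conflict. So $z$ is constant on all eighteen $g$-cells of the conflict. With these identifications, (5) and (6) are precisely the equations of $\ker M$. //

**Theorem 7** *Fix a non-chordal graph $G$. From a 3-CNF formula one can construct in polynomial time state sets, a nice set $F$ with $|F|>243$, and a list $B$ of binomials of $A=A(G,F)$ of degree at most 27. The model $A$ is normal, and:*

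*(a) if the formula is unsatisfiable, $B$ is an ideal basis of $I_A$;*

*(b) if the formula is satisfiable, some distribution on $F$ satisfies every binomial of $A$ of degree less than $|F|/9$, but is not a limit of distributions that factor according to $G$.*

*Proof:* Let $X_1,\dots,X_\ell$ be an induced cycle of $G$ with $\ell\ge4$. Send each triple $(y_1,y_2,y_3)$ of Lemma 6 to the cell with

$$X_1=y_1,\qquad X_2=y_2,\qquad X_3=\dots=X_\ell=y_3,$$

and with all other variables in a fixed state. A clique meets the cycle in at most an edge, and every edge lies in a clique. Therefore the image, again called $F$, is nice for $G$ and has the same kernel.

So $\ker A$ is the image of $\ker M$ under the map $\iota$ that repeats coordinates. For $w\in\mathbf Z^F$, let $\underline w$ record the minimum of $w$ over the copies of each cell of $M$. For every real $z\in\ker M$,

$$w+\iota z\ge0\iff \underline w+z\ge0.\tag{7}$$

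Hence $A$ is normal. Also, (7) identifies the fiber containing $w$ with the fiber containing $\underline w$, and it respects the moves (1)–(3).

Let $B$ be the image of (1) and (2). It has $|E|$ members of degree 4 and $2^9|\mathcal C|$ members of degree 27. Lemmas 4 and 5 give (a). Note also that $|F|=|V|+6|E|+18|\mathcal C|$ lies between $6|E|$ and $9|E|$.

For (b), let $Z$ be a free oriented cycle, and let $P$ be uniform on the copies of the cells of $S(Z)$. The image of (3) does not vanish at $P$. So $P$ is not a limit of factorizing distributions.

Consider any binomial of $A$ that does not vanish at $P$. One of its sides, $w$, is supported in $\operatorname{supp}P$ and is not alone in its fiber. By (7) and Lemma 5,

$$\operatorname{supp}\underline w=S(Z).\tag{8}$$

Its degree is therefore at least $3|S(Z)|=|E|\ge|F|/9$. //

We can now state the main result.

**Theorem 8** *Fix a graph $G$. Consider the models $A(G,F)$, where the state sets and the nice set $F$ are the input.*

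*(a) If $G$ is chordal, BASIS and DEGREE are decidable in polynomial time, and an ideal basis can be found in polynomial time.*

*(b) If $G$ is not chordal, DEFINING is coNP-complete. BASIS, and DEGREE with $k=27$, are coNP-hard, and are coNP-complete for normal models.*

*(c) If $G$ is not chordal and P $\ne$ NP, no algorithm always outputs a defining set in time polynomial in the input length and the least cardinality of an ideal basis. In particular, no such algorithm outputs an ideal basis.*

*Proof:* For chordal $G$, the ideal $I_{A(G)}$ is generated by quadrics (Dobra, 2003; Geiger, Meek, and Sturmfels, 2006), and hence so is $I_{A(G,F)}$. It suffices to inspect the polynomially many tables of degree two. This gives (a). Part (b) follows from Theorems 2, 3 and 7.

For (c), run the supposed algorithm on the model of Theorem 7. Allow it the time it would need if there were a basis of size $|B|$. Answer "satisfiable" if it does not halt, or if some side $w$ in its output satisfies (8) for a free oriented cycle. The latter is checked in polynomial time.

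For an unsatisfiable formula, the algorithm halts and there is no free cycle. For a satisfiable formula, every defining set contains a binomial that does not vanish at $P$, and hence has a side satisfying (8). So the answer is always correct. //

This limits the form that an answer to the question of Geiger, Meek, and Sturmfels can take, already for the four-cycle.

**Corollary 9** *Let $G$ be non-chordal. For each choice of state sets, fix any minimal ideal basis of $I_{A(G)}$. Unless P = NP, its members supported in a given nice set cannot be listed in time polynomial in the input length and their number.*

*Proof:* These members form a minimal basis of the homogeneous ideal $I_{A(G,F)}$, and so a basis of least cardinality. Apply Theorem 8(c). //

## 5 Bases of Bounded Degree

Saturated independence statements give quadrics, so degree two is of special interest. For independence of two variables with structural zeros, the chordless cycles of the bipartite graph of allowed cells give an ideal basis (Ohsugi and Hibi, 1999; Aoki and Takemura, 2005). This yields an efficient test of whether quadrics suffice. With three variables the question becomes hard. In the next theorem the set of allowed cells is arbitrary and need not be nice.

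**Theorem 10** *Deciding whether $I_A$ is generated by quadrics is coNP-hard, and is coNP-complete for normal models. Hardness holds for complete independence of three variables with structural zeros.*

*Proof:* Take $(\Gamma,\mathcal C)$ from Lemma 4 with $r=2$. Allow the cells $(e,e,v)$ with $v\in e$. For each conflict $\{e,e'\}$, also allow $(e,e',v)$ and $(e',e,v)$ for all $v\in V$. The statistics are the three one-way marginals.

For each conflict, apply the quadratic moves

$$p_{eev}\,p_{e'e'v'}\ \longrightarrow\ p_{ee'v}\,p_{e'ev'}\tag{9}$$

as long as possible. The joint marginal of the first two variables is then determined by the fiber. Indeed, there is only one non-negative $2\times2$ table with given margins and a zero on its diagonal.

What remains is a two-way problem, with rows the allowed pairs of edges and columns the vertices. Its matrix is totally unimodular. So the same reduction with fractional moves proves normality.

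In the bipartite graph of this problem, a row $(e,e')$ with $e\ne e'$ is adjacent to every column. The chordless cycles of length at least six therefore come from cycles of $\Gamma$. Their binomials are (3), with $x_{e,v}=p_{eev}$.

Suppose such a cycle contains a conflict $\{e_i,e_j\}$. Apply (9) to these two edges. Exchanges of third coordinates carry the two new factors along the cycle, from $v_i$ to $v_{j-1}$ and from $v_j$ to $v_{i-1}$. One more quadratic move replaces them by $x_{e_i,v_{i-1}}x_{e_j,v_{j-1}}$. So quadrics generate $I_A$ if there is no free cycle.

If a cycle is free, no quadratic move changes its first monomial. Two of its factors cannot exchange second coordinates, since their edges do not form a conflict. They cannot exchange third coordinates, since their edges would then have the same two endpoints. Lemma 4 and Theorem 2 complete the proof. //

**Corollary 11** *Deciding whether homogeneous binomials $p^w-p^{w'}$ generate a prime ideal over $\mathbf C$ is in $\Pi_2^p$. It is coNP-hard even for quadrics.*

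*Proof:* Such an ideal is prime if and only if it equals $I_A$, where $\ker A$ is the linear span of the vectors $w-w'$ (Eisenbud and Sturmfels, 1996). So Theorem 2 applies.

In Theorem 10 the quadrics always span $\ker A$. Indeed, the vector of any cycle is the sum of the exchanges that carry a factor $p_{ee'v}$ once around it. Thus they generate a prime ideal exactly when they generate $I_A$. //

When the degree is part of the input, the bound of Theorem 2 is attained. The proof uses a Lawrence lifting (Sturmfels, 1996, Chapter 7) in which one coordinate is not paired with its negative.

**Theorem 12** *DEGREE is $\Pi_2^p$-complete.*

*Proof:* The following problem is $\Sigma_2^p$-complete (Berman et al., 2002). Given vectors $\alpha,\beta$ of positive integers and an integer $\gamma$, is there a 0-1 vector $x$ such that $\alpha\cdot x+\beta\cdot y\ne\gamma$ for all 0-1 vectors $y$? Call such an $x$ a *solution*.

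*Step 1.* Let $L_0$ be the lattice of integer vectors $\xi=(\lambda,\lambda',X,\bar X,X',\bar X',Y)$ with

$$X_i+\bar X_i=\lambda,\qquad X'_i+\bar X'_i=\lambda',$$

$$\alpha\cdot(X-X')+\beta\cdot Y=\gamma\lambda+(\|\beta\|_1-\gamma)\lambda'.$$

Let $\phi_1,\dots,\phi_q$ be the linear forms $\lambda'$, the $Y_j$, and $2\zeta-\lambda$ for every coordinate $\zeta$ of $\xi$. Call $\xi$ *regular* if every $\phi_j(\xi)$ is $\pm1$. Up to sign, the regular vectors are the 0-1 vectors of $L_0$ with $\lambda=\lambda'=1$ and $Y=\mathbf 1$. Every $x$ occurs as $X$ in such a vector, since we may take $X'=X$.

A non-negative vector of $L_0$ with $\lambda=\lambda'=0$ is zero. Hence a regular 0-1 vector splits into two nonzero non-negative parts in $L_0$ exactly when it has a part with $(\lambda,\lambda')=(1,0)$. Such a part is the same as a 0-1 vector $y$ with $\alpha\cdot X+\beta\cdot y=\gamma$. So a solution exists if and only if $L_0$ has a primitive regular vector.

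*Step 2.* Using (F2), compute an integer $R$ bounding $\|\xi\|_1$ and all $|\phi_j(\xi)|$ for primitive $\xi\in L_0$. The numbers $n_j=1+j\,q!\,(R+1)$, for $1\le j\le q$, are pairwise coprime. Put

$$\Lambda=\{(\xi,t)\in L_0\times\mathbf Z^q:\ t_j\equiv\phi_j(\xi)\pmod{n_j}\},\qquad \Theta=\sum_j(n_j-1).$$

We claim that a solution exists if and only if $\Lambda$ has a primitive vector with $\|t\|_1\ge\Theta$. If $\xi$ is primitive and regular, then $t_j=-(n_j-1)\phi_j(\xi)$ gives such a vector.

Conversely, let $(\xi,t)$ be such a vector. It is not $\pm(0,n_je_j)$, because $\Theta>n_j$. Primitivity then gives $|t_j|\le n_j-1$ for all $j$, so equality holds throughout. In particular $\phi_j(\xi)\equiv\pm1 \pmod{n_j}$ and $\xi\ne0$.

Choose a primitive $\xi'\sqsubseteq\xi$ in $L_0$. The integers between $0$ and $t_j$ cover all residues modulo $n_j$. So $\xi'$ extends to a vector $(\xi',t')\sqsubseteq(\xi,t)$ of $\Lambda$, and therefore $\xi=\xi'$. Since $|\phi_j(\xi)|\le R<n_j-1$, the vector $\xi$ is regular. This proves the claim.

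Put $n=\prod_j n_j$. Every primitive vector of $\Lambda$ has $|t_j|\le n_j$ and $\|\xi\|_1\le nR$. To see the second bound, write $\xi$ as a sum of primitive vectors $\xi'\sqsubseteq\xi$. If there were more than $n$ terms, the pigeonhole principle would give a proper nonempty subsum $\eta$ with $(\eta,0)\in\Lambda$.

*Step 3.* For $z=(\xi,t)\in L_0\times\mathbf Z^q$, put

$$s(z)=\sum_j\frac{t_j-\phi_j(\xi)}{n_j}.$$

By coprimality, $s(z)$ is an integer exactly when $z\in\Lambda$. Write $n\,s(z)=\sum_i c_iz_i$ with integers $c_i$, and define

$$\psi(z)=\big(z,\ -z,\ s(z),\ (n-1)s(z),\ (-c_iz_i)_i\big).$$

By Step 2 we can compute an integer $W$ exceeding $\|\psi(z)\|_1$ for every primitive $z\in\Lambda$. Let $L$ consist of the vectors $\hat z=(Wt,-Wt,\psi(z))$ for $z\in\Lambda$.

The lattice $L$ contains all integer points of its linear span, and its vectors have coordinate sum zero. So it is the integer kernel of a homogeneous model $A$, computable in polynomial time. The entries are made non-negative by adding multiples of the all-ones row.

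The vectors $\hat z$ with $z$ primitive connect every fiber. Indeed, write the difference of two tables as $\hat z$, decompose $z$ into primitive vectors $z'\sqsubseteq z$, and apply first those with $s(z')\ge0$. The two coordinates proportional to $s$ rise and then fall, and all others change monotonically. So every intermediate table is non-negative.

Each of these moves is needed. For primitive $z$, the coordinates $(z,-z)$ show that $\hat z^+$ and $\hat z^-$ form an entire fiber.

The degree of this move is $W\|t\|_1+\|\psi(z)\|_1/2$, which exceeds $W\Theta$ exactly when $\|t\|_1\ge\Theta$. Thus $I_A$ is generated in degree at most $W\Theta$ if and only if there is no solution. Theorem 2 gives membership in $\Pi_2^p$. //

An exponential model is often specified by a rule for its sufficient statistics rather than by a list of columns. A *circuit model* is a Boolean circuit that, on each input string $x$, either rejects $x$ or outputs a column $(1,T(x))$ of non-negative integers. It may have exponentially many cells. The use of squares in the next proof was suggested by the Rees-like algebras of McCullough and Peeva (2018).

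**Theorem 13** *For circuit models, DEGREE is PSPACE-complete. Hardness holds with $k=2$ and seven statistics.*

*Proof:* By Lemma 1, we must check that $N_b$ is connected whenever the first coordinate of $b$ exceeds $k$. The bound (F2) does not depend on the number of cells. So, as in Theorem 2, only vectors $b$ of polynomial length need be examined.

A cell $i$ is a vertex of $N_b$ when the fiber of $b-a_i$ is nonempty. Distinct cells $i,j$ are adjacent when the fiber of $b-a_i-a_j$ is nonempty. Both conditions are in NP by (F3). Connectivity is therefore decidable in polynomial space, by Savitch's theorem.

For hardness we use connectivity of a graph on $\{0,\dots,K-1\}$ whose adjacency is computed by a circuit. This problem is PSPACE-hard by a standard argument. Take a deterministic polynomial-space machine with a step counter, and join each configuration to its successor. Join the accepting configurations to one root. Join all other halting or malformed configurations, and also the initial configuration, to a second root. The graph is connected exactly when the machine accepts.

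Let $D$ be the set of ordered pairs of equal or adjacent vertices. Put

$$\sigma(v)=v+2Kv^2,\qquad R=2K^3,\qquad W=2R^2.$$

Then $0\le\sigma(v)<R$, and $\sigma(v)+\sigma(v')$ determines the multiset $\{v,v'\}$.

Each cell has a *type*, which gives six statistics, and an integer *position*, which gives the seventh. With unit vectors $e_i,e_i'$ for $i=1,2,3$, the types are

$$P_i=e_i+e_i',\qquad H_i=2e_i,\qquad H_i'=2e_i'.$$

Cells of the types $H_i$ and $H'_i$ are called *hubs* and take every position in $[0,3W]$. The other positions, all in $[0,W]$, are

$$P_1:\ \sigma(u),\qquad P_2:\ 2R\sigma(v),\qquad P_3:\ W-\sigma(u)-2R\sigma(v)\ \text{ for }(u,v)\in D.$$

A quadratic move replaces two factors of type $P_i$ by factors of types $H_i,H_i'$ at the same positions. So we may assume that each $P_i$ occurs at most once. The number of factors of each type is then determined by the fiber. Let $r$ be the number of hubs and $c$ the total position.

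Suppose $r\ge1$. Hubs can transfer position among themselves by quadratic moves. A choice of the $P$-factors with total position $\pi\in[0,3W]$ is feasible exactly when $c-3Wr\le\pi\le c$. Two feasible choices that differ in one factor are connected, because the hubs can be arranged so that one of them absorbs the change.

If $c\le3Wr$, we can lower each $P$-factor in turn to its least position. Otherwise $c>3W$, and we can raise each to its greatest position. In either case the fiber is connected by quadrics.

Suppose $r=0$. Only degree three needs attention. A table then consists of a $P_1$-cell $u$, a $P_2$-cell $v$, and a $P_3$-cell $(\bar u,\bar v)$. If a second, primed table has the same total position, then

$$\{u,\bar u'\}=\{u',\bar u\},\qquad\{v,\bar v'\}=\{v',\bar v\}.$$

If the two tables share a cell, they differ by a quadric. Otherwise $u\ne u'$ and $v\ne v'$. This forces $(\bar u,\bar v)=(u,v)$, and so $c=W$.

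The tables of this one remaining fiber correspond to the pairs in $D$. Two of them differ by a quadric exactly when the pairs share a coordinate. This fiber is therefore connected by quadrics if and only if the graph is connected. //

In particular, the least degree in which $I_{A(G)}$ is generated can be computed in space polynomial in the numbers of variables and parameters, even when the table has exponentially many cells.

## 6 An open problem

We have determined the complexity of DEFINING and DEGREE, and of BASIS for normal models. For BASIS in general we have proved only coNP-hardness and membership in $\Pi_2^p$.

**Open problem:** Is BASIS in coNP, or is it $\Pi_2^p$-complete?

The gap comes from condition 3 in the proof of Theorem 2, which asserts that certain fibers are empty. That proof puts BASIS in coNP for any class of models in which emptiness of a fiber has short certificates. On the other side, Theorem 12 does not settle the matter, because the bases in its proof may have exponentially many members.

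**Remark.** Theorem 8 concerns arbitrary lists of binomials, with unbounded numbers of states and with zeros in the potentials. It does not determine the complexity of deciding whether the independence statements alone form a basis on a nice support.
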